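# Moral hazard with a nearly powerless Planner: a sharp budget threshold between Nash equilibrium and Pareto optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Agents, paid by linear contracts, control the drift of a Brownian output on $[0,T]$. A Planner cannot impose their efforts and may only add a terminal bonus bounded by $\varepsilon$. We assume compact effort sets, a drift linear in the efforts, smooth costs with strongly monotone marginals, an interior equilibrium without Planner, and irreducible linearized externalities. For separable and for exponential utilities, we prove that the Planner's power has a cutoff at $T_\varepsilon=\Lambda^{-1}\log(1/\varepsilon)$, where $\Lambda>0$ is a moment Lyapunov exponent. Before $T_\varepsilon$, no equilibrium moves the Agents' payoffs by more than a constant. After $T_\varepsilon$, a bonus to a single Agent moves them in any direction by an amount of order $T-T_\varepsilon$, and the resulting game has a unique Nash equilibrium. For separable utilities we also identify the limiting set of payoffs, determine the welfare lost in approaching a regular Pareto optimum, and find the threshold for unpaid advice. As an application, outside explicit exceptional parameters, two standard optimal contracts are defeated by exponentially small side bets between the Agents.

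## 1 Introduction

The fines of the European Stability and Growth Pact are capped at a fraction of one percent of GDP, and the Paris climate agreement has no fines at all. In both cases an institution is meant to lead interacting countries toward their common interest over a long period. It observes only noisy results, and its means are tiny compared with the stakes. This raises two questions.

a. Can an institution with almost no means bring rational agents close to a Pareto optimum?

b. How small can these means be, and how much welfare is lost because they are small?

The natural framework is the continuous-time moral hazard model of Holmström and Milgrom [15], extended to several Agents by Koo, Shim and Sung [20] and by Élie and Possamaï [11]. There the Agents play a Nash equilibrium, described by a system of backward stochastic differential equations (BSDEs). Mastrolia [21] added a *Planner* who imposes Pareto optimal efforts. In a linear-quadratic example, he showed that the Nash equilibrium is Pareto optimal only under special conditions, and he compared the Principal's values with and without the Planner.

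The power to impose hidden efforts is a strong assumption, and we remove it. Our Planner observes only the output. He can promise a terminal bonus of size at most $\varepsilon$, a bound which holds on every path and does not grow with the horizon. The underlying contracts are linear. Under Assumption 2.1 (smoothness, monotonicity, interiority) and Assumption 4.1 (irreducibility), we prove the following, with $T_\varepsilon=\Lambda^{-1}\log(1/\varepsilon)$.

- The set of gains that the Planner can induce is comparable to a ball. Its radius is $\varepsilon e^{\Lambda T}$ for $1\le T\le T_\varepsilon$, and $1+T-T_\varepsilon$ afterwards. The upper bound covers all bonuses and all equilibria. The lower bound needs only a bonus to one Agent, or a transfer between two, and the equilibrium is then unique. Utilities may be separable or exponential (Theorem 4.1).
- For separable utilities, the gains divided by $T-T_\varepsilon$ fill an explicit convex set as $T-T_\varepsilon\to\infty$ (Theorem 4.2). If efforts are identifiable, this is the set of all feasible and individually rational gains.
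- For separable utilities, the least welfare loss relative to a regular Pareto optimum is $\Delta T_\varepsilon$ plus a term of exact order $\log(T-T_\varepsilon)$, when $T-T_\varepsilon$ is large. Without Planner the loss is $\Delta T$ (Theorem 4.3).
- For separable utilities, suppose that the Planner pays nothing and that the Agents follow his advice whenever deviating earns at most $\delta$. The threshold is then $(2\Lambda)^{-1}\log(1/\delta)$ (Theorem 4.4).

The mechanism is a chain reaction. A small bonus slightly changes the efforts near the horizon. This has a second-order effect on the Agent who moves and a first-order effect on the others. These effects serve as a bonus for the preceding period, and so on.

This envelope argument is known in discrete time with perfect monitoring. Following Radner [24], Chou and Geanakoplos [7] and Conlon [8] used it to sustain cooperation in smooth finitely repeated games from tiny departures from rationality. There a deviation is seen and punished. Under Brownian noise, incentives must come from random movements of the continuation values, which use up the room that the externalities create. The exponent $\Lambda$ is the exact balance between the two effects. To our knowledge, no such threshold was known under moral hazard.

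At large scales we use the tangential incentives of Fudenberg, Levine and Maskin [12, 13], brought to continuous time by Sannikov [26] and by Bernard and Frei [4]. These works concern infinite horizons and many equilibria. The finite-horizon folk theorems of [3, 17] need several static equilibria, whereas our static game has only one. Mediators with limited funds were studied by Monderer and Tennenholtz [22]. For stochastic differential games, Zhang [29] asked how much a small budget can improve efficiency and proved semicontinuity results at a fixed horizon. Theorem 4.3 answers this question quantitatively in our model.

Section 2 describes the Economy, and Section 3 recalls the link between Nash equilibria and BSDEs. Section 4 states the results, and Section 5 applies them to the model of [21] and to relative performance pay. The BSDE estimates are in Appendix A and the remaining proofs in Appendix B.

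## 2 The Economy

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\mathbb B$ for the closed unit ball of $\mathbb R^N$, and $(e_i)$ for the canonical basis. A matrix $z\in\mathbb R^{N\times d}$ has rows $z^i$ and columns $z^{:,n}$. For a unit vector $\lambda$ we set $\Pi_\lambda=I-\lambda\lambda^\top$. Positive constants $c,C$ may change from line to line and never depend on $T$, $\varepsilon$ or $\delta$.

### 2.1 Efforts and utilities of the Agents

Let $X$ be a $d$-dimensional Brownian motion under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. There are $N\ge2$ Agents. An *effort* is a predictable process $a=(a^1,\dots,a^N)$ with values in $A=\prod_iA_i$, where $A_i\subset\mathbb R^{m_i}$ is compact and convex. By Girsanov's theorem it defines a probability $\mathbb P^a$ and a $\mathbb P^a$-Brownian motion $W^a$ such that
$$dX_t=b(a_t)\,dt+dW^a_t,\qquad b(a)=\sum_iB_ia^i ,$$
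for given matrices $B_i$. A constant invertible volatility reduces to this case by a linear change of coordinates.

Given a bounded $\mathcal F_T$-measurable *bonus* $\eta$ with values in $\mathbb R^N$, Agent $i$ receives
$$\Xi^i=p_i\cdot X_T+\eta^i-\int_0^Tk^i(a_t)\,dt .$$
The fixed vector $p_i$ is the slope of his salary plus that of his appetence for competition. Constant payments are omitted. His risk aversion is $R_i\ge0$, and his certainty equivalent is
$$U^i(\eta,a)=-\frac1{R_i}\log\mathbb E^a\big[e^{-R_i\Xi^i}\big]\ \text{ if }R_i>0,\qquad U^i(\eta,a)=\mathbb E^a[\Xi^i]\ \text{ if }R_i=0 .$$
When all $R_i$ vanish we speak of *separable utilities*. This is the criterion of [21], with payments measured in utility.

Let $\kappa(a)=(\nabla_{a^i}k^i(a))_i$ be the vector of marginal costs.

**Assumption 2.1.** (i) The costs are $C^3$ near $A$, and for some $\mu>0$ we have $(\kappa(a)-\kappa(a'))\cdot(a-a')\ge\mu|a-a'|^2$ on $A$.

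(ii) The equilibrium $a^\circ$ of the static game with payoffs $p_i\cdot b(a)-k^i(a)$ is interior to $A$.

The monotonicity in (i) holds if each $k^i$ is a strongly convex function of $a^i$ alone. Under (i), for each $z\in\mathbb R^{N\times d}$ the static game with payoffs $(p_i+z^i)\cdot b(a)-k^i(a)$ has a unique equilibrium $a^\star(z)$ [25]. It is characterized by
$$\Big(\big(B_i^\top(p_i+z^i)\big)_i-\kappa(a^\star(z))\Big)\cdot(a-a^\star(z))\le0\qquad\text{for all }a\in A.\tag{2.1}$$
Adding two such inequalities shows that $a^\star$ is Lipschitz. By (ii) and the inverse function theorem, it is $C^2$ near $0$, and $a^\star(0)=a^\circ$.

### 2.2 Nash equilibria and the means of the Planner

An effort $a$ is a *Nash equilibrium* for $\eta$ if no Agent $i$ can increase $U^i(\eta,a)$ by changing the process $a^i$. Efforts equal $dt\otimes d\mathbb P$-a.e. are identified. The vector of *gains* is
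$$J(\eta,a)=U(\eta,a)-U(0,a^\circ).$$

**Definition 2.1.** Let $u\in\mathbb R^N$ be a unit vector.

- $\mathcal E_T(\varepsilon)$ is the set of gains $J(\eta,a)$ such that $|\eta|\le\varepsilon$ and $a$ is a Nash equilibrium for $\eta$.
- $\mathcal E^u_T(\varepsilon)$ is the set of gains $J(\chi u,a)$ such that $\chi$ is scalar, $|\chi|\le\varepsilon$, and $a$ is the *only* Nash equilibrium for $\chi u$.

If $u=e_1$, only Agent 1 is paid. Adding the constant $\varepsilon$ makes this payment nonnegative without changing incentives. If $u=(e_1-e_2)/\sqrt2$, the bonus is a transfer between two Agents and costs the Planner nothing.

## 3 Some reminders on Nash equilibria and multidimensional BSDEs

From now on $W=W^{a^\circ}$, and $\mathbb E$, $\mathbb E_t$ denote expectation and conditional expectation under $\mathbb P^{a^\circ}$. Set
$$g^i(a)=p_i\cdot(b(a)-b(a^\circ))-k^i(a)+k^i(a^\circ),$$
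$$\mathcal H^i(z^i,a)=g^i(a)+z^i\cdot\big(b(a)-b(a^\circ)-R_ip_i\big)-\tfrac{R_i}2|z^i|^2,$$
$$f^i(z)=\mathcal H^i(z^i,a^\star(z)),\qquad F(z)=f(z)-z\,\big(b(a^\star(z))-b(a^\circ)\big).$$
For separable utilities, $F=g\circ a^\star$ is bounded and Lipschitz. In all cases $f$ and $F$ vanish at $0$ and have the same derivative there. We write it as
$$\mathcal Qz=\sum_{n=1}^dQ_nz^{:,n},\qquad Q_n\in\mathbb R^{N\times N}.$$
There is $L\ge1$ such that, for all $a,z,z'$,
$$\begin{gathered}|\mathcal H^i(z^i,a)|\le L(1+|z^i|^2),\qquad |f(z)-f(z')|\le L(1+|z|+|z'|)|z-z'|,\\ |f(z)-\mathcal Qz|+|F(z)-\mathcal Qz|\le L|z|^2 .\end{gathered}\tag{3.1}$$
Consider the BSDE
$$Y_t=\eta+\int_t^Tf(Z_s)\,ds-\int_t^TZ_s\,dW_s.\tag{3.2}$$
A *solution* always has $Y$ bounded. With $a=a^\star(Z)$, the equation reads $dY=-F(Z)dt+Z\,dW^a$.

The next result is standard [10, 11, 21]. We include the proof because identity (3.3) is needed later.

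**Proposition 3.1.** *Under Assumption 2.1, an effort $a$ is a Nash equilibrium for $\eta$ if and only if $a=a^\star(Z)$ for a solution $(Y,Z)$ of (3.2). In that case $J(\eta,a)=Y_0$.*

*Proof.* We have
$$\Xi^i-U^i(0,a^\circ)=\eta^i+\int_0^Tg^i(a_t)dt+p_i\cdot W^a_T+\tfrac12R_i|p_i|^2T.$$
So $J^i$ is the certainty equivalent of the bounded variable $\eta^i+\int_0^T g^i(a_t)dt$ under the measure for which $X$ has drift $b(a)-R_ip_i$. By martingale representation, the continuation gain $Y^{a,i}$ solves the scalar BSDE with terminal value $\eta^i$ and generator $\mathcal H^i(\cdot,a_t)$.

A scalar BSDE with bounded terminal value and continuous generator of quadratic growth has a bounded solution [19]. Let $(\bar Y^i,\bar Z^i)$ be one for $\eta^i$ and the generator $\bar{\mathcal H}^i_t=\max_{\alpha\in A_i}\mathcal H^i(\cdot,\alpha,a_t^{-i})$. Put $\pi^i_t=\bar{\mathcal H}^i_t(\bar Z^i_t)-\mathcal H^i(\bar Z_t^i,a_t)\ge0$. The martingale parts are BMO (Appendix A). Linearization and Girsanov's theorem for BMO martingales [18] give
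$$\bar Y^i_t-Y^{a,i}_t=\mathbb E_t^{\mathbb Q}\int_t^T\pi^i_s\,ds,\tag{3.3}$$
where $\mathbb Q$ is equivalent to $\mathbb P$, and $\mathbb Q=\mathbb P^a$ if $R_i=0$.

The process $\bar Y^i$ does not depend on $a^i$, and $\pi^i=0$ when $a^i$ is the maximizer. Hence $\bar Y^i$ is the best-response value. So $a$ is an equilibrium if and only if $\pi=0$, that is, $a=a^\star(\bar Z)$. Then $(\bar Y,\bar Z)$ solves (3.2). Conversely, if $(Y,Z)$ solves (3.2) and $a=a^\star(Z)$, we may take $(\bar Y,\bar Z)=(Y,Z)$. ∎

For $\eta=0$, the only solution of (3.2) is zero, by Lemma A.2. Without a Planner, the Agents therefore play $a^\circ$ at all times, however long the horizon is.

## 4 The problem of a Planner with a small budget

### 4.1 The amplification exponent

**Assumption 4.1.** The matrices $Q_1,\dots,Q_d$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^N$.

Taking orthogonal complements, it is equivalent to ask the same of their transposes. Some condition of this kind is needed. If utilities are separable and $a^\circ$ is already Pareto optimal, no bonus can give every Agent a gain larger than $\varepsilon$.

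We say that efforts are *identifiable* if $b$ is injective.

**Proposition 4.1.** *Suppose that efforts are identifiable and that $(\mathcal Qz)^i=\sum_jG^{ij}\cdot B_j^\top z^j$ for some vectors $G^{ij}\in\mathbb R^{m_j}$. Assumption 4.1 holds if the $N$ rows $(G^{ij})_j$ are linearly independent and the graph $\{i\to j:G^{ij}\neq0\}$ is strongly connected.*

*Proof.* The vector $(B_j^\top w)_j$ takes every value as $w$ ranges over $\mathbb R^d$. So the span of the $Q_n^\top$ contains the maps $\lambda\mapsto(\sum_i\lambda^iG^{ij}\cdot x)\,e_j$, for all $j$ and $x\in\mathbb R^{m_j}$. By independence of the rows, a nonzero invariant subspace contains some $e_j$. It then contains $e_l$ whenever $j\to l$, so it is $\mathbb R^N$. ∎

For separable utilities, $\mathcal Q$ always has this form, with $G=Dg(a^\circ)D\kappa(a^\circ)^{-1}$. The rank condition is then the one behind Dubey's theorem on the generic inefficiency of Nash equilibria [9].

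Define random matrices $M_{t,s}$, for $s\ge t$, by
$$d_sM_{t,s}=M_{t,s}\sum_nQ_n\,dW^n_s,\qquad M_{t,t}=I,\qquad M_s=M_{0,s}.$$
The function $t\mapsto\mathbb E|M_t|$ is submultiplicative, so we can set
$$\Lambda=\lim_{t\to\infty}\frac1t\log\mathbb E|M_t|=\inf_{t>0}\frac1t\log\mathbb E|M_t| .$$
This is the first moment Lyapunov exponent [1]. For a unit vector $\lambda$, put
$$\sigma(\lambda)=\Big(\sum_n|\Pi_\lambda Q_n^\top\lambda|^2\Big)^{1/2},\qquad\sigma_0=\min\sigma,\quad\sigma_1=\max\sigma.$$

**Lemma 4.1.** *Under Assumption 4.1, $0<\sigma_0^2/2\le\Lambda\le\sigma_1^2/2$. Moreover, there is a norm $q$ on $\mathbb R^N$ such that*
$$\mathbb E\,q(M_t^\top\lambda)=e^{\Lambda t}q(\lambda)\qquad\text{for all }t\ge0,\ \lambda\in\mathbb R^N.\tag{4.1}$$

Such norms go back to Barabanov [2] and, for averages, to Protasov [23]. A proof is given in Appendix B.

### 4.2 The cutoff

Set
$$T_\varepsilon=\frac1\Lambda\log\frac1\varepsilon,\qquad\Phi(s)=\begin{cases}e^{\Lambda s},&s\le0,\\1+s,&s\ge0.\end{cases}$$
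Fix a unit vector $u$. Constants may depend on it.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, with arbitrary $R_i\ge0$. There are $c,C>0$ such that, for all $\varepsilon\in(0,1]$ and $T\ge1$,*
$$c\,\Phi(T-T_\varepsilon)\,\mathbb B\ \subset\ \mathcal E_T^u(\varepsilon)\ \subset\ \mathcal E_T(\varepsilon)\ \subset\ C\,\Phi(T-T_\varepsilon)\,\mathbb B .$$

For large $T$, the least budget that moves the gains by one unit is therefore $e^{-\Lambda T}$, up to constant factors. A Planner who may pay every Agent and select among equilibria does better by at most a constant factor than one who pays a single Agent and must ensure uniqueness.

### 4.3 Approaching Pareto optima

Following [12], define for unit vectors $\lambda$
$$H_\ell(\lambda)=\max\{\lambda\cdot F(z):\lambda^\top z=0,\ |z|\le\ell\},\qquad H=\sup_{\ell>0} H_\ell ,$$
and let
$$\mathcal V=\{v\in\mathbb R^N:\lambda\cdot v\le H(\lambda)\text{ for all unit }\lambda\}.$$
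Since $H_\ell(\lambda)=\max_{|z|\le\ell}\lambda\cdot F(\Pi_\lambda z)$, each $H_\ell$ is continuous. Taking $z^{:,n}=\ell\,\Pi_\lambda Q_n^\top\lambda/\sigma(\lambda)$ in (3.1) gives
$$H_\ell\ge\sigma_0\ell/2\qquad\text{for }\ell\le\ell_0:=\sigma_0/(2L).\tag{4.2}$$
In particular $H\ge H_{\ell_0}\ge m_0:=\sigma_0\ell_0/2$, so $\mathcal V$ contains $m_0\mathbb B$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, with separable utilities. There is $C$, and for each $\theta\in(0,1)$ there is $C_\theta$, such that for $\varepsilon\in(0,1]$ and $S=T-T_\varepsilon\ge C_\theta$,*
$$\theta(S-C_\theta)\,\mathcal V\ \subset\ \mathcal E^u_T(\varepsilon)\ \subset\ \mathcal E_T(\varepsilon)\ \subset\ (S+C)\,\mathcal V .$$
*Consequently, for $x\ge0$, both $T^{-1}\mathcal E^u_T(e^{-xT})$ and $T^{-1}\mathcal E_T(e^{-xT})$ converge to $(1-x/\Lambda)^+\mathcal V$ in Hausdorff distance as $T\to\infty$.*

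Still with separable utilities, let $\bar\lambda$ be a unit vector of positive weights and let $\bar a$ maximize $\bar\lambda\cdot g$ on $A$. The Planner of [21] imposes the Pareto optimum $\bar a$. He obtains the weighted gain $\Delta T$, where
$$\Delta=\bar\lambda\cdot g(\bar a)\ge H(\bar\lambda)>0.$$

**Definition 4.1.** The Pareto optimum $\bar a$ is *regular* if there are $\ell,m>0$ such that

- (R1) $\bar\lambda\cdot(g(\bar a)-g(a))\ge m|a-\bar a|^2$ for all $a\in A$;
- (R2) $H_\ell(\lambda)\ge\lambda\cdot g(\bar a)+m(1-\lambda\cdot\bar\lambda)$ for all unit $\lambda$.

Condition (R2) says that a ball touching the Pareto frontier at $g(\bar a)$ fits inside $\mathcal V$, using bounded incentives.

**Theorem 4.3.** *Let Assumptions 2.1 and 4.1 hold, with separable utilities, and let $\bar a$ be regular. Let $\mathcal L=\Delta T-\sup\bar\lambda\cdot y$, where $y$ ranges over either $\mathcal E_T(\varepsilon)$ or $\mathcal E^u_T(\varepsilon)$. For $\varepsilon\in(0,1]$, $T\ge1$ and $S=(T-T_\varepsilon)^+$,*
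$$c\log(1+S)-C\ \le\ \mathcal L-\Delta\min(T,T_\varepsilon)\ \le\ C\log(2+S).$$

The next proposition makes both theorems explicit. Let $\underline v^i=\min_{a^{-i}}\max_{a^i}g^i(a)$.

**Proposition 4.2.** *Let Assumptions 2.1 and 4.1 hold, with separable utilities and identifiable efforts. Then*
$$\mathcal V=\{v\in\operatorname{conv}g(A):\ v^i\ge\underline v^i\text{ for all }i\}.$$
*Suppose also that each $k^i$ depends only on $a^i$. Then $\bar a$ is regular provided that it is interior, that $Dg(\bar a)$ has the largest possible rank $N-1$, and that $g^i(\bar a)>\underline v^i$ for all $i$.*

### 4.4 A Planner who only gives advice

Take separable utilities and $\eta=0$. An effort is a *$\delta$-advice* if, for every $t$, no Agent can gain more than $\delta$ conditionally on $\mathcal F_t$ by deviating on $[t,T]$. The tolerance applies to the total gain, not to the gain per unit of time. Let $\mathcal D_T(\delta)$ be the set of gains $J(0,a)$ of such efforts.

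**Theorem 4.4.** *Let Assumptions 2.1 and 4.1 hold, with separable utilities. For $\delta\in(0,1]$, $\varepsilon=\sqrt\delta$ and $T\ge2$,*
$$c\,\Phi(T-T_\varepsilon)\,\mathbb B\subset\mathcal D_T(\delta)\subset C\,\Phi(T-T_\varepsilon)\,\mathbb B.$$
*The first inclusion of Theorem 4.2 and, for regular $\bar a$, the upper bound of Theorem 4.3 also hold with $\mathcal D_T(\delta)$ in place of $\mathcal E^u_T(\varepsilon)$.*

## 5 Application to bidimensional linear-quadratic models

In this section $N=d=2$. Every component of the effort lies in $[-\bar A,\bar A]$, with $\bar A$ large enough.

### 5.1 Competing Agents and an explicit threshold

The model of [11, 21], with separable utilities, has
$$b(a)=\begin{pmatrix}a^{11}-a^{12}\\a^{22}-a^{21}\end{pmatrix},\qquad k^i(a)=\frac{k^{1i}}2|a^{1i}|^2+\frac{k^{2i}}2|a^{2i}|^2,$$
where $a^{ji}$ is the effort of Agent $i$ on project $j$. Let $D_i=\operatorname{diag}(1/k^{1i},1/k^{2i})$. When the effort bounds do not bind, Agent $i$ contributes $D_i(p_i+z^i)$ to the drift. With $\alpha=D_2p_1$ and $\beta=D_1p_2$, we find
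$$Q_n=\begin{pmatrix}0&\alpha^n\\\beta^n&0\end{pmatrix},\qquad\sigma(\lambda)=|\lambda_1^2\alpha-\lambda_2^2\beta|\quad\text{for }\lambda=(\lambda_1,\lambda_2).$$
For $N=2$, irreducibility means $\sigma_0>0$. So **Assumption 4.1 holds exactly when $\alpha$ and $\beta$ are nonzero and do not point in the same direction.** The same condition makes the deterministic Nash system non-hyperbolic [5, 6].

**Proposition 5.1.** *Suppose that salaries are flat, that the Agents compete with $p_1=-p_2=\gamma(1,-1)^\top$ for some $\gamma>0$, and that all $k^{ji}$ equal $k$. Then $\Lambda=\gamma^2/k^2$, and $\bar a=0$ is a regular Pareto optimum for equal weights. Without Planner, each Agent loses $\gamma^2T/k$ relative to $\bar a$. For $\varepsilon\in(0,1]$ and $T\ge\max(1,T_\varepsilon)$, the least average loss per Agent lies between*
$$k\log\frac1\varepsilon+c\log(1+T-T_\varepsilon)-C\quad\text{and}\quad k\log\frac1\varepsilon+C\log(2+T-T_\varepsilon).$$

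*Proof.* Here $\alpha=-\beta$, so $\sigma^2\equiv2\gamma^2/k^2$, and Lemma 4.1 gives $\Lambda$. Up to a constant, $g^1+g^2$ is minus the total cost. This gives $\bar a=0$, condition (R1), and $g(0)=(\gamma^2/k)(1,1)$.

For a unit vector $\lambda$, let $s=\lambda_1+\lambda_2$, $z^1=-s\lambda_2p_1$ and $z^2=-s\lambda_1p_2$. Then $\lambda^\top z=0$, and the efforts $a^\star(z)$ are interior if $\bar A\ge2\gamma/k$. We get $F^1(z)=(\gamma^2/k)(2s\lambda_1-s^2\lambda_2^2)$, and symmetrically for $F^2$. Using $2\lambda_1\lambda_2=s^2-1$,
$$\lambda\cdot(F(z)-g(0))=\frac{\gamma^2}{2k}\,s(2-s^2)(1+s^2).$$
Since $1-\lambda\cdot\bar\lambda=1-s/\sqrt2$, this proves (R2) for $s\ge s_0:=km_0/(2\gamma^2)$. For $s\le s_0$ we have $H_{\ell_0}(\lambda)-\lambda\cdot g(0)\ge m_0/2$. So Theorem 4.3 applies, and $(\gamma^2/k)T_\varepsilon=k\log(1/\varepsilon)$. ∎

The coefficient of $\log(1/\varepsilon)$ does not depend on $\gamma$. Stronger competition wastes more per unit of time, but it amplifies the bonus faster in the same proportion.

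### 5.2 Consequences for the Principal

The Agents can act as their own Planner by signing a *side bet*, that is, a bonus with $\eta^1=-\eta^2$. We consider two optimal contracts.

**(I)** In the model above, let the Agents be risk neutral and let the Principal have risk aversion $R_P>0$. The second-best contracts of [21] have slopes
$$p_i^j=\frac{1+R_Pk^{ji'}}{1+R_P(k^{j1}+k^{j2})},\qquad\{i,i'\}=\{1,2\}.$$
We assume that $(R_P+1/k^{12})(R_P+1/k^{21})\neq(R_P+1/k^{11})(R_P+1/k^{22})$. For the costs of the numerical example in [21], this holds for every $R_P>0$.

**(II)** Agent $i$ has risk aversion $R>0$ and cost $k|a^i|^2/2$. He chooses the drift $a^i$ of his own output $\tilde X^i$. The two noises have unit variance and correlation $\varrho$, and the Principal is risk neutral. The optimal relative performance contract [14, 15, 16] pays him
$$s(\tilde X^i_T-\varrho\tilde X_T^{i'}),\qquad s=\big(1+kR(1-\varrho^2)\big)^{-1}.$$
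We assume that $0<|\varrho|<1$ and $|\varrho|\ne kR(1-\varrho^2)$.

**Proposition 5.2.** *In cases (I) and (II), Assumption 4.1 holds. For $\varepsilon\in(0,1]$ and $T\ge\max(1,T_\varepsilon)$, there is a side bet with $|\eta|\le\varepsilon$ whose unique Nash equilibrium gives each Agent a gain of at least $c(1+T-T_\varepsilon)$. The Principal's certainty equivalent falls by at least the sum of these gains.*

*Proof.* In case (I), $\alpha^j/\beta^j=(R_P+1/k^{j2})/(R_P+1/k^{j1})$, so $\alpha$ and $\beta$ are linearly independent.

In case (II), after normalizing the noise, the Gram matrix of $(B_1,B_2)$ is the inverse of the correlation matrix, and $p_i=s(1-\varrho^2)B_i$. Hence
$$(\mathcal Qz)^i=-Rs(1-\varrho^2)\,B_i\cdot z^i-(s\varrho/k)\,B_{i'}\cdot z^{i'},$$
and Proposition 4.1 applies. In both cases, Theorem 4.1 with $u=(1,-1)/\sqrt2$ provides the bet.

Let $w\cdot X_T$ be the total output, and take $R_P=0$ in case (II). Put $V(z)=w-\sum_i(p_i+z^i)$ and
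$$\mathcal S(z)=w\cdot b(a^\star(z))-\sum_i\Big(k^i(a^\star(z))+\tfrac{R_i}2|p_i+z^i|^2\Big)-\tfrac{R_P}2|V(z)|^2 .$$
The appetence terms sum to zero. So by (3.2), up to a constant independent of $\eta$, the Principal's wealth is
$$-Y_0^1-Y_0^2+\int_0^T\Big(\mathcal S(Z_t)+\tfrac{R_P}2|V(Z_t)|^2\Big)dt+\int_0^TV(Z_t)\cdot dW^a_t .$$
The stochastic integral is BMO, so the certainty equivalent of this variable is at most $-Y^1_0-Y^2_0+T\sup\mathcal S$.

The slopes $p_i$ are precisely those for which $z=0$ maximizes the concave quadratic $\mathcal S$ when efforts are unconstrained. This remains true for large $\bar A$, since $\mathcal S(z)<\mathcal S(0)$ whenever an effort equals $\pm\bar A$. The bound is therefore an equality at $\eta=0$, and the claim follows. ∎

**Interpretation.** Holmström and Milgrom [16] showed that Agents who can contract with each other undermine relative performance pay. Here the Agents do not observe each other's efforts and do not share any appreciable risk. A bet on the output, exponentially small in $T$, is enough to cost the Principal an amount proportional to $T$.

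## 6 Conclusion

Under our assumptions, a Planner needs very little power, and the exponent $\Lambda$ measures how little. With separable utilities, any fixed budget reproduces the welfare of an imposed regular Pareto optimum up to a loss of order $\log T$, and this order cannot be improved. The same sensitivity works against a Principal whose Agents can make side bets.

Our bonuses depend on the whole path of the output and on exact knowledge of the model. We have not treated state-dependent coefficients or unbounded efforts. We also leave open the best contract for a Principal who anticipates small side bets.

## Appendix A. Multidimensional BSDEs with small terminal values

The fixed point argument below follows Tevzadze [28]. On an interval $[t,t']$, set
$$[\varphi]=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^{t'}|\varphi_s|ds\Big\|_\infty,\qquad\|Z\|_*=[\,|Z|^2]^{1/2},$$
where $\tau$ ranges over stopping times in $[t,t']$. Let $Y$ be bounded, with $dY=-\varphi\,ds+Z\,dW$, and let $r=\|Y_{t'}\|_\infty$. Conditional expectation and Itô's formula for $|Y|^2$ give
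$$\|Y\|_\infty\le r+[\varphi],\qquad\|Z\|_*^2\le r^2+2\|Y\|_\infty[\varphi],\qquad\text{hence}\quad\|Z\|_*\le2(r+[\varphi]).\tag{A.1}$$

We call such a pair $(Y,Z)$ *tame* if $|\varphi^i|\le L(1+|Z^i|^2)$ for all $i$. Solutions of (3.2) are tame, and so are the pairs in the proof of Proposition 3.1. For a tame pair, the processes $\exp(\pm2LY^i_s+2L^2s)$ are submartingales. Therefore
$$\|Y^i_s\|_\infty\le\|Y^i_{s'}\|_\infty+L(s'-s)\qquad\text{for }s\le s'.\tag{A.2}$$
The drift of $e^{4LY^i}$ is at least $4L^2e^{4LY^i}(|Z^i|^2-1)$. So $\|Z\|_*<\infty$, which is the BMO property.

**Lemma A.1.** *There are $h\in(0,1]$ and $r_0>0$, depending only on $L$ and $N$, such that the following holds whenever $t'-t\le h$ and $\zeta$ is $\mathcal F_{t'}$-measurable with $\|\zeta\|_\infty\le r_0$.*

*(a) The BSDE on $[t,t']$ with generator $f$ and terminal value $\zeta$ has a unique solution $(Y,Z)$.*

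*(b) If $(Y',Z')$ is tame, with drift $-\varphi$ and $\|Y'_{t'}\|_\infty\le r_0$, then $\|Z'\|_*\le1$ and*
$$\max\big(\|Y-Y'\|_\infty,\|Z-Z'\|_*\big)\le3\big(\|\zeta-Y'_{t'}\|_\infty+[\varphi-f(Z')]\big).$$

*(c) $|Y_t-\mathbb E_t[M_{t,t'}\zeta]|\le12L\|\zeta\|_\infty^2$.*

*Proof.* Let $\nu=1/(24L)$. Choose $h$ and $r_0$ so that
$$3r_0\le\nu,\qquad2r_0^2+Nh\le\nu^2,\qquad\sqrt N(r_0+Lh)\le1/(4L).$$
By (3.1) and the Cauchy–Schwarz inequality,
$$[f(Z)-f(Z')]\le\tfrac18\|Z-Z'\|_*\qquad\text{if }\|Z\|_*,\|Z'\|_*\le\nu.\tag{A.3}$$
Consider the map sending $Z$ to the integrand in the martingale representation of $\zeta+\int_t^{t'} f(Z)ds$. By (A.1) and (A.3), it is a contraction of the ball $\|Z\|_*\le\nu$. This gives a solution $(Y,Z)$.

Let $(Y',Z')$ be as in (b). By (A.2), $\|Y'\|_\infty\le1/(4L)$. Also $[\varphi]\le L(Nh+\|Z'\|_*^2)$. The second inequality in (A.1) then gives $\|Z'\|_*^2\le2r_0^2+Nh\le\nu^2$. So (A.3) applies, and (A.1) for $Y-Y'$ proves (b). Uniqueness in (a) follows.

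Let $r=\|\zeta\|_\infty$. Comparing with the zero solution gives $\|Z\|_*\le3r$. The same fixed point argument gives a bounded solution $(y,z)$ for the linear generator $\mathcal Q$ and the terminal value $\zeta$. By Itô's formula $M_{t,s}y_s$ is a martingale, so $y_t=\mathbb E_t[M_{t,t'}\zeta]$. By (3.1) and (A.1), the number $G=[f(Z)-\mathcal Qz]$ satisfies
$$G\le9Lr^2+\tfrac18\|Z-z\|_*\le9Lr^2+G/4.$$
Hence $|Y_t-y_t|\le G\le12Lr^2$. ∎

**Lemma A.2.** *If a BSDE with generator $f$ has a solution with bounded $Z$ on some interval, it has no other solution there.*

*Proof.* The difference of two solutions solves the BSDE with terminal value $0$ and generator $z\mapsto f(Z_s+z)-f(Z_s)$. This generator vanishes at $0$ and satisfies the first two bounds of (3.1), with a larger $L$. The proof of Lemma A.1(a) uses nothing else. Apply it on successive short intervals. ∎

## Appendix B. Technical proofs of Section 4

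### B.1 Proof of Lemma 4.1

If $\sigma(\lambda)=0$, the line $\mathbb R\lambda$ is invariant under all $Q_n^\top$. Hence $\sigma_0>0$. For $\lambda\neq0$, the process $v_t=M_t^\top\lambda$ never vanishes and solves $dv=\sum_nQ_n^\top v\,dW^n$. The drift of $|v|$ is $\frac12|v|\,\sigma(v/|v|)^2$, which gives the bounds on $\Lambda$.

For $x>\Lambda$, define the norm $q_x(\lambda)=\int_0^\infty e^{-xs}\,\mathbb E|M_s^\top\lambda|\,ds$. By the Markov property,
$$\mathbb E\,q_x(M_t^\top\lambda)=e^{xt}\Big(q_x(\lambda)-\int_0^te^{-xs}\,\mathbb E|M_s^\top\lambda|\,ds\Big).$$
Since $\mathbb E|M_s|\ge e^{\Lambda s}$, the maximum of $q_x$ on the unit sphere tends to infinity as $x\downarrow\Lambda$. Divide $q_x$ by this maximum. The resulting norms are $1$-Lipschitz, so a subsequence converges to a nonzero seminorm $q$, which satisfies (4.1).

If $q(\lambda)=0$, then (4.1) shows that $v_t$ stays in $\ker q$. For $w\perp\ker q$, the quadratic variation of $w\cdot v$ vanishes, so $w\cdot Q_n^\top\lambda=0$ for all $n$. Thus $\ker q$ is invariant under the $Q_n^\top$, and must be $\{0\}$. ∎

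Let $\|\cdot\|_q$ be the norm dual to $q$. Its unit ball $K$ has support function $q$. Put $\omega=e^{\Lambda h}>1$. Identity (4.1) has two consequences.

- **(K1)** If $\zeta$ takes values in $K$, then $\mathbb E_t[M_{t,t+h}\zeta]\in\omega K$.
- **(K2)** The set of vectors $\mathbb E[M_h\zeta]$, with $\zeta$ $\mathcal F_h$-measurable and $K$-valued, is dense in $\omega K$. Indeed, it is convex with support function $\omega q$.

### B.2 The upper bound in Theorem 4.1

We show that every solution of (3.2) with $|\eta|\le\varepsilon$ satisfies
$$|Y_t|\le C\,\Phi(T-t-T_\varepsilon),\qquad 0\le t\le T.\tag{B.1}$$
Let $y_n=\operatorname{ess\,sup}\|Y_{T-nh}\|_q$. As long as $y_n$ is small, Lemma A.1 and (K1) give
$$y_{n+1}\le\omega y_n+C_1y_n^2+C_1\varepsilon,\qquad|Y_t|\le C(y_n+\varepsilon)\ \text{ for }nh\le T-t\le(n+1)h.\tag{B.2}$$
The terms in $\varepsilon$ are superfluous here, but will be needed in B.7.

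Put $x_n=y_n+C_1\varepsilon/(\omega-1)$. Then $x_0\le C_2\varepsilon$ and $x_{n+1}\le\omega x_n(1+C_1x_n)$. Hence
$$x_n\le C_2\varepsilon\omega^n\exp\Big(C_1\sum_{j<n}x_j\Big).$$
By induction, $x_n\le2C_2\varepsilon\omega^n$ as long as $\varepsilon\omega^n\le c_1$, for a small constant $c_1$. This proves (B.1) when $\varepsilon e^{\Lambda(T-t)}\le c_1$. For earlier $t$, apply (A.2) from the earliest such time, or from $T$ if there is none. ∎

### B.3 The lower bound in Theorem 4.1

With Theorem 4.4 in mind, fix a $C^2$ curve $\psi$, defined near $0$, with $\psi(0)=0$ and $\psi'(0)=u$. For Theorems 4.1–4.3, take $\psi(x)=xu$.

A bounded set $D$ is *reachable in time $\tau$* if the following holds for every $T\ge\tau$. For each $D$-valued $\mathcal F_{T-\tau}$-measurable $y$, there is a bonus $\psi(\chi)$ with $|\chi|\le\varepsilon$ such that (3.2) has a unique solution on $[T-\tau,T]$, and $Y_{T-\tau}=y$.

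Such a set is also reachable in any longer time: take $Z=0$ at first and use Lemma A.2. When $\psi(x)=xu$, a set reachable in time $T$ is contained in $\mathcal E^u_T(\varepsilon)$, by Proposition 3.1.

**Lemma B.1.** *For some $c>0$, the set $c\varepsilon K$ is reachable in time $h$.*

*Proof.* We first show that $\chi\mapsto\mathbb E[M_hu\,\chi]$ maps $L^\infty(\mathcal F_h)$ onto $\mathbb R^N$. Otherwise $\lambda\cdot M_hu=0$ a.s. for some $\lambda\ne0$. Consider the subspace
$$\{y:\ \lambda\cdot M_ty=0\text{ for all }t\le h,\text{ a.s.}\}.$$
It contains $u$, because $M$ is a martingale, and it lies in $\lambda^\perp$. Taking quadratic variations shows that it is invariant under each $Q_n$. This contradicts Assumption 4.1.

We can therefore choose bounded functionals $\chi_j$ of the increments of $W$ on $[T-h,T]$ with $\mathbb E[M_{T-h,T}\,u\chi_j]=e_j$. For small $x\in\mathbb R^N$, let $\Psi(x)$ be the value at $T-h$ of the solution with terminal value $\psi(\sum_jx^j\chi_j)$. It is deterministic, since the solution can be built in the filtration of those increments. By Lemma A.1, $\Psi$ is Lipschitz and $|\Psi(x)-x|\le C|x|^2$.

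For $\rho$ small and $|y|\le\rho/2$, the map $x\mapsto y+x-\Psi(x)$ sends $\rho\mathbb B$ into itself. By Brouwer's theorem, $\Psi(x)=y$ has a solution in $\rho\mathbb B$. The lexicographically smallest one is a Borel function of $y$.

The identity $Y_{T-h}=\Psi(x)$ extends to $\mathcal F_{T-h}$-measurable $x$. For simple $x$ this follows by pasting, and in general by Lemma A.1(b). It remains to take $\rho$ equal to a small multiple of $\varepsilon$. ∎

**Lemma B.2.** *There is $C_3$ such that, for all small $r$, if $rK$ is reachable in time $\tau$, then $\omega r(1-C_3r)K$ is reachable in time $\tau+h$.*

*Proof.* Let $t=T-\tau-h$ and $0<s\le r$. Let $y$ be $\mathcal F_t$-measurable with values in $\omega sK$. By (K2), finitely many $K$-valued variables have images forming an $r$-net of $\omega K$. Shift them to $[t,t+h]$ and choose among them according to $y$. This gives a $K$-valued $\zeta$ with
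$$\|\mathbb E_t[M_{t,t+h}\,s\zeta]-y\|_q\le r^2.$$
Let $Y$ be the solution on $[t,t+h]$ with terminal value $s\zeta$. By Lemma A.1(c), $\|Y_t-y\|_q\le C_3r^2$, with $C_3$ independent of $s$.

Now take $s=r-C_3r^2$. Since $f$ does not depend on $Y$, the process $Y+(y-Y_t)$ is also a solution. It starts at $y$ and ends in $rK$. By Lemma A.1(a), it is the only solution with its terminal value. ∎

Start from $\rho_0=c\varepsilon$ and set $\rho_{n+1}=\omega\rho_n(1-C_3\rho_n)$. As long as $\omega^n\rho_0$ is below a small constant, we have $\rho_n\le\omega^n\rho_0$, and so
$$\rho_n\ge\omega^n\rho_0\Big(1-C_3\sum_{j<n}\omega^j\rho_0\Big)\ge\tfrac12\omega^n\rho_0.$$
Hence, for some $c_2>0$,
$$c_2\min(1,\varepsilon e^{\Lambda\tau})\,\mathbb B\ \text{ is reachable in time }\tau,\quad\text{for all }\tau\ge h.\tag{B.3}$$

Beyond this scale the linearization is no longer accurate, and we use tangential incentives.

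**Lemma B.3.** *Let $v\in\mathbb R^N$ and $\ell,m>0$ satisfy $H_\ell(\lambda)\ge\lambda\cdot v+m$ for all unit $\lambda$. Let $\rho$ be positive and $C^1$ on $[0,\tau]$, with*
$$\rho'<m-\frac{\ell^2}{2\rho}.$$
*If $\rho(0)\mathbb B$ is reachable in time $\tau_0$, then $\tau v+\rho(\tau)\mathbb B$ is reachable in time $\tau_0+\tau$.*

*Proof.* Let $t_1=T-\tau_0$ and $t_0=t_1-\tau$. We construct $P_t=Y_t-(t_1-t)v$ forward in time, from a given $P_{t_0}$ with $|P_{t_0}|\le\rho(\tau)$, by
$$dP=(v-f(Z))dt+Z\,dW.$$
Write $\lambda_t=P_t/|P_t|$ and $\rho_*=\min\rho$. Let $z(\lambda)$ be a Borel maximizer in $H_\ell(\lambda)$, and fix $0<\nu<\rho_*/4$.

Put $s_0=t_0$. Let $s_{n+1}$ be the first time after $s_n$ at which $|P-P_{s_n}|=\nu$, or $t_1$ if this comes first. On $(s_n,s_{n+1}]$, set
$$Z_t=0\ \text{ if }|P_{s_n}|<\rho_*/2,\qquad Z_t=\Pi_{\lambda_t}z(\lambda_{s_n})\ \text{ otherwise}.$$
At each step the coefficients are Lipschitz in $P$, so there is a strong solution. They are uniformly bounded, so almost surely $t_1$ is reached after finitely many steps. Also $|Z|\le\ell$.

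Whenever $|P_t|>\rho(t_1-t)$, the second rule is in force. Then $\lambda_t^\top Z_t=0$, so $\lambda_t\cdot f(Z_t)=\lambda_t\cdot F(Z_t)$. Moreover $|\lambda_t-\lambda_{s_n}|\le4\nu/\rho_*$ and $|Z_t-z(\lambda_{s_n})|\le4\ell\nu/\rho_*$. Itô's formula has no martingale term and gives
$$\frac{d|P_t|}{dt}=\lambda_t\cdot(v-F(Z_t))+\frac{|Z_t|^2}{2|P_t|}\le-m+O(\nu)+\frac{\ell^2}{2\rho(t_1-t)}\le-\rho'(t_1-t),$$
provided that $\nu$ is small. So $|P_t|-\rho(t_1-t)$ is nonincreasing on every interval where it is positive. It is therefore never positive, and $|Y_{t_1}|\le\rho(0)$. Uniqueness on $[t_0,t_1]$ follows from Lemma A.2. ∎

By (B.3), $c_2\mathbb B$ is reachable in time $T_\varepsilon+h$. By (4.2), Lemma B.3 applies with
$$v=0,\qquad\ell=\min(\ell_0,c_2\sigma_0/4),\qquad m=\sigma_0\ell/2,\qquad\rho(s)=c_2+\sigma_0\ell s/4.$$
Together with (B.3), this shows that
$$c\,\Phi(\tau-T_\varepsilon)\,\mathbb B\ \text{ is reachable in time }\tau,\quad\text{for all }\tau\ge h.\tag{B.4}$$
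Theorem 4.1 is proved. ∎

### B.4 Proof of Theorem 4.2

Since $F$ is Lipschitz and $b$ is bounded on $A$, for every unit $\lambda$ we have
$$\lambda\cdot f(z)\le\lambda\cdot F(\Pi_\lambda z)+C|\lambda^\top z|\le H(\lambda)+C|\lambda^\top z|.$$
A change of measure with bounded drift removes the last term from the equation of $\lambda\cdot Y$. By (B.1), $|Y_S|\le C$. Hence
$$\lambda\cdot Y_0\le SH(\lambda)+C\le(S+C/m_0)H(\lambda),$$
which is the last inclusion.

Let $h_{\mathcal V}$ be the support function of $\mathcal V$, so that $m_0\le h_{\mathcal V}\le H$ on the unit sphere. Put $m=(1-\theta)m_0/2$. The open sets $\{H_\ell>\theta h_{\mathcal V}+m\}$ increase with $\ell$ and cover the sphere, so one of them is the whole sphere. For this $\ell$, Lemma B.3 applies to every $v\in\theta\mathcal V$, with the constant radius $\rho=\ell^2/m$. By (B.4), $\rho\mathbb B$ is reachable in time $T_\varepsilon+C_\theta$. This gives the first inclusion.

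The Hausdorff limit follows from these inclusions if $x<\Lambda$, and from Theorem 4.1 otherwise. ∎

### B.5 Proof of Theorem 4.3

*Upper bound.* By (R2), the vector $v=g(\bar a)-m\bar\lambda$ satisfies the hypothesis of Lemma B.3. Take
$$\rho(s)=\rho(0)+ms-\frac{2\ell^2}m\log(1+s),$$
with $\rho(0)$ so large that $\rho(s)\ge m(1+s)/2$ for all $s\ge0$. Then $\rho'\le m-\ell^2/\rho$. By (B.4), $\rho(0)\mathbb B$ is reachable in time $T_\varepsilon+C_4$.

If $\tau=S-C_4\ge0$, the set $\mathcal E_T^u(\varepsilon)$ therefore contains
$$\tau v+\rho(\tau)\bar\lambda=\tau g(\bar a)+\Big(\rho(0)-\frac{2\ell^2}m\log(1+\tau)\Big)\bar\lambda .$$
This gives the bound. If $S<C_4$, take $\eta=0$.

*Lower bound.* If $S=0$, use (B.1). Otherwise we bound the strength of incentives by the variability of payoffs, in the spirit of [27]. Let $a=a^\star(Z)$ be an equilibrium and put $I=\mathbb E^a\int_0^S|a_t-\bar a|^2dt$. Since $|Y_S|\le C$, condition (R1) gives
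$$\bar\lambda\cdot Y_0\le\Delta S+C-mI.$$
Put $P_t=Y_t-(S-t)g(\bar a)$, $G_t=g(a_t)-g(\bar a)$ and $s_t=1+S-t$. Then $dP=-G\,dt+Z\,dW^a$, and the drift of $|P|^2/s$ under $\mathbb P^a$ is
$$\Big|\frac Ps-G\Big|^2-|G|^2+\frac{|Z|^2}s.$$
Since $|P_S|\le C$ and $|G|\le C|a-\bar a|$, we get
$$\mathbb E^a\int_0^S\frac{|Z_t|^2}{s_t}\,dt\le C+CI.$$
As $a^\star$ is Lipschitz, $|\bar a-a^\circ|^2\le2|a_t-\bar a|^2+C|Z_t|^2$. Dividing by $s_t\ge1$ and integrating gives
$$|\bar a-a^\circ|^2\log(1+S)\le C+CI.$$
Finally, $\bar a\ne a^\circ$ because $\Delta>0$. ∎

### B.6 Proof of Proposition 4.2

The first part adapts the identifiability argument of [13]. Fix $a\in A$. Choose vectors $w_j$, bounded uniformly in $a$, with $B_j^\top w_j=-\nabla_{a^j}g^j(a)$ and $B_i^\top w_j=0$ for $i\ne j$.

Suppose that $\lambda$ has at least two nonzero coordinates. Choose $x_j\in\lambda^\perp$ with $j$th coordinate equal to $1$, and set $z=\sum_jx_jw_j^\top$. Then $\lambda^\top z=0$, and $a^\star(z)=a$ by (2.1). Hence $H_\ell(\lambda)=\max_A\lambda\cdot g$ for large $\ell$, locally uniformly in such $\lambda$. These directions are dense in the sphere, so their half-spaces cut out $\operatorname{conv}g(A)$.

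For $\lambda=\pm e_i$, the constraint is $z^i=0$. The attainable profiles are then exactly those in which $a^i$ is a best response. So $H(e_i)=\max g^i$ and $H(-e_i)=-\underline v^i$. This identifies $\mathcal V$.

Under the further hypotheses, $\bar\lambda\cdot g$ is strongly concave, which gives (R1). A gradient step from the interior point $\bar a$ gives, for unit $\lambda$,
$$\max_A\lambda\cdot g-\lambda\cdot g(\bar a)\ge c\,|Dg(\bar a)^\top\lambda|^2\ge c\,\big(1-(\lambda\cdot\bar\lambda)^2\big),$$
because $\ker Dg(\bar a)^\top=\mathbb R\bar\lambda$. This proves (R2) near $\bar\lambda$.

It also shows that $H(\lambda)>\lambda\cdot g(\bar a)$ for every $\lambda\ne\bar\lambda$, except possibly $-\bar\lambda$ and the $-e_i$. For these, the inequality follows from $\Delta>0$ and from $g^i(\bar a)>\underline v^i$. Outside a neighbourhood of $\bar\lambda$, compactness gives one $\ell$ and a uniform positive margin, as in B.4. ∎

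### B.7 Proof of Theorem 4.4

*Constructions.* Since $\mathcal Q\neq0$, there is a direction $w$ such that $u=Dg(a^\circ)w$ is a unit vector. Apply B.3 on $[0,T-1]$, with $\psi(x)=g(a^\circ+xw)$ and budget $c\sqrt\delta$. Advise the resulting equilibrium up to $T-1$, and the constant effort $a^\circ+\chi w$ on $(T-1,T]$. The continuation gain at $T-1$ is then exactly $\psi(\chi)$.

On the last interval, a deviation does not affect the efforts of the others. By strong concavity, it earns Agent $i$ at most
$$\frac1{2\mu}|\nabla_{a^i}g^i(a^\circ+\chi w)|^2\le C\chi^2\le\delta .$$
Before $T-1$, the advice is an exact equilibrium for $\psi(\chi)$, conditionally at every time by (3.3). So no deviation earns more than $\delta$.

Thus $\mathcal D_T(\delta)$ contains every set reachable in time $T-1$ with budget $c\sqrt\delta$. This shifts $T-T_\varepsilon$ only by a constant, so the constructions of B.3–B.5 carry over.

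*Upper bound.* Let $a$ be a $\delta$-advice. Take $(\bar Y,\bar Z)$ and $\pi$ as in Proposition 3.1, and set $D_t=|a_t-a^\star(\bar Z_t)|$. We bound $\pi^i$ from below by moving $a^i$ a fraction $s$ of the way toward $a^{\star,i}(\bar Z)$. Summing over $i$, and using (2.1) and strong monotonicity, we get
$$\sum_i\pi^i\ge(\mu s-Cs^2)D^2.$$
Fix $s$ small. Then (3.3) gives $\mathbb E^a_\tau\int_\tau^TD_t^2dt\le C\delta$ for every stopping time $\tau$.

The energy inequality [18] now yields $\mathbb E_\tau^a[(\int_\tau^TD_t^2dt)^2]\le C\delta^2$. On an interval of length at most $h$, the conditional density of $\mathbb P^{a^\circ}$ with respect to $\mathbb P^a$ has a bounded second moment. By the Cauchy–Schwarz inequality, $\|D\|_*\le C\sqrt\delta=C\varepsilon$ on each such interval.

The pair $(\bar Y,\bar Z)$ is tame. Its drift $-\varphi$ satisfies $|\varphi-f(\bar Z)|\le C(1+|\bar Z|)D$. So $[\varphi-f(\bar Z)]\le C\varepsilon$ on every interval to which Lemma A.1(b) applies. It follows that $\bar Y$ satisfies (B.2), and hence (B.1). Finally,
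$$|J^i(0,a)-\bar Y^i_0|\le\delta\le\varepsilon\le\Phi(T-T_\varepsilon).\qquad∎$$
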